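# The Cost of a Probability-Revealing Sample on a Chessboard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A geographic distribution is given by a board of $n$ labeled squares on which every label occupies a connected region. Onak and Sun proposed such boards as a source of samples that come with their own probabilities. We ask how many queries a single such sample costs. Exploring small regions and estimating large ones by sampling takes $O(\sqrt n)$ queries, which is also the cost of reading one row of the chessboard. We show that the right answer is $n^{1/3+o(1)}$, with no assumption on the shapes of the regions. The same exponent governs estimating the entropy and the distance to a known distribution.

The saving is due to planarity: if diagonal neighbors count as adjacent, the complexity of all three problems rises to $\tilde\Theta(\sqrt n)$. On a board of width $w$, it is $\min\{w,n^{1/3}\}$ up to a factor of $n^{o(1)}$.

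## 1 INTRODUCTION

A *probability-revealing sample* (PR-sample) from a distribution $\mathcal D$ is an element $x\sim\mathcal D$ together with its probability $\mathcal D[x]$. Onak and Sun [10] showed that several estimation problems need only a constant number of PR-samples, even if the probabilities are slightly inaccurate. They described two kinds of data that supply such samples. In an array with equal labels stored consecutively, binary search produces one with $O(\log n)$ queries. On a chessboard with connected regions, one can explore the region of the sampled square, or estimate its area by sampling if it is large. In this paper we determine what a PR-sample really costs on the chessboard, and on every board between these two.

**Geographic Distributions.** A *board* is a $w\times l$ grid of $n=wl$ squares, where $w\le l$. Each square has a label, which one query reveals. The squares with label $y$ form the *region* of $y$. Every region is promised to be connected, where two squares are adjacent if they share a side. We write $a(y)$ for the area of the region and set $\mathcal D[y]=a(y)/n$.

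**Problems.** We count queries for the following tasks, where $\epsilon,\delta\in(0,1/2)$.

- **Generating a PR-Sample:** Output a pair $(x,p)$ such that $x\sim\mathcal D$ and, with probability at least $1-\delta$, $\mathcal D[x]/(1+\epsilon)\le p\le(1+\epsilon)\mathcal D[x]$. We call such an algorithm an *$(\epsilon,\delta)$-generator*.
- **Distance to a Known Distribution:** Given $\mathcal D_\star$, estimate $d_{\rm TV}(\mathcal D,\mathcal D_\star)$ within $\pm\epsilon$ with probability $2/3$.
- **Entropy:** Estimate $\mathrm{Ent}(\mathcal D)=\sum_y\mathcal D[y]\ln(1/\mathcal D[y])$ within $\pm\epsilon$ with probability $2/3$.

Let $\mu=\min\{w,n^{1/3}\}$. The notation $O^*(\cdot)$ hides a factor of $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$. Lower bounds assume that $\mu$ exceeds an absolute constant.

**Theorem 1.1** (Complexity of Generating a PR-Sample). *There is an $(\epsilon,\delta)$-generator that makes $O^*(\mu/(\epsilon^3\delta))$ queries. If $\epsilon$ and $\delta$ are sufficiently small constants, every $(\epsilon,\delta)$-generator makes $\Omega(\mu/\log\mu)$ queries.*

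**Theorem 1.2** (Complexity of Distance to a Known Distribution and Entropy). *Both problems can be solved with $O^*(\mu/\epsilon^6)$ queries. For a sufficiently small constant $\epsilon$, both need $\Omega(\mu/\log\mu)$ queries.*

**Theorem 1.3** (Complexity with Diagonal Adjacency). *Suppose that on the $\sqrt n\times\sqrt n$ board, squares sharing a corner also count as adjacent. For sufficiently small constants $\epsilon$ and $\delta$, each of the three problems has query complexity $\tilde\Theta(\sqrt n)$.*

Thus the cost grows with the width of the board only until the width reaches $n^{1/3}$. The exponents are tight. We do not know whether the factor hidden in $O^*$ can be made polylogarithmic, and we have not optimized the dependence on $\epsilon$ and $\delta$.

**Table 1:** Queries per PR-Sample for Small Constant $\epsilon$ and $\delta$

| Board | Methods of [10] | Upper bound [here] | Lower bound [here] |
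|---|---|---|---|
| Width $w\le n^{1/3}$ | $O(\sqrt n)$; $O(\log n)$ if $w=1$ | $O(w\log n)$ | $\Omega(w/\log w)$ |
| Width $w\ge n^{1/3}$, including the chessboard | $O(\sqrt n)$ | $n^{1/3+o(1)}$ | $\Omega(n^{1/3}/\log n)$ |
| Chessboard with diagonal adjacency | $O(\sqrt n)$ | unchanged | $\Omega(\sqrt n/\log n)$ |

**Comparison to related works.** The closest work is [10, Section 2.2]. Its split into light and heavy labels, balanced for a single sample, gives the $O(\sqrt n)$ entries of Table 1. We know of no earlier chessboard bound with a smaller exponent for any of our three problems. The question left open in [10] concerns comparing two unknown boards, which is a different problem and is not treated here.

Truncated exploration goes back to Chazelle, Rubinfeld, and Trevisan [6], who use it to count components, a task in which large regions can be ignored. Ferreira Pinto and Harms [8] study label queries to connected partitions of grids. They test the diameters of the parts, and they recover the parts under additional promises such as convexity. With independent samples alone, both estimation problems have complexity $\Theta(n/\log n)$ [12, 13]. They become easy if probabilities can be queried [3, 5].

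**Techniques.** We cut the board into $q\approx n^{1/3}$ tiles of side $q$. Our budget allows us to read the boundaries of a few tiles and to make a few queries in each of the others. It does not allow us to trace the sampled region, or even to find where it crosses a given row.

Regions cannot cross, however, so most long regions travel in bundles, and a bundle is much easier to detect than one of its members. We show that the labels on the boundary of a *random* tile met by the region are dense in the tiles that hold almost all of its area. Given these labels, we can measure the region. The main difficulty is to reach such a tile. We do so through a sequence of increasingly sparse random sets of tiles, as in a skip list [11]. At each step we search for a whole group of labels at once, choosing the group so that it is large enough to be detected but has few destinations.

Planarity enters through a single counting lemma, proved by the sampling method of Clarkson and Shor [7]; see [2, 4] for similar uses. The groups are formed by isolation with random subsets, as in Valiant and Vazirani [14]. For the lower bound we store an arbitrary string in $k$ non-crossing wires within area $O(k^3)$, a geometry reminiscent of permutation layouts [1], and invoke known sampling lower bounds.

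## 2 APPLICATIONS

The upper bounds in Theorem 1.2 follow by feeding the generator to known estimators. We may assume that the generator always outputs $p\in[1/n,1]$.

### 2.1 Distance to a Known Distribution

With exact probabilities, $1-\min\{1,\mathcal D_\star[x]/p\}$ has expectation $d_{\rm TV}(\mathcal D,\mathcal D_\star)$ [10, Lemma 5.1]. This quantity lies in $[0,1]$, and changing $p$ by a factor of $1+\epsilon/4$ changes it by at most $\epsilon/4$. An $(\epsilon/4,\epsilon/4)$-generator therefore introduces a bias of at most $\epsilon/2$. By Hoeffding's inequality, the average over $O(1/\epsilon^2)$ independent runs suffices.

### 2.2 Entropy

With exact probabilities, $\ln(1/p)\in[0,\ln n]$ has expectation $\mathrm{Ent}(\mathcal D)$, as in [3, 5]. An $(\epsilon/4,\epsilon/(4\ln n))$-generator introduces a bias of at most $\epsilon/2$, and the average over $O(\epsilon^{-2}\log^2n)$ runs suffices.

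## 3 PRELIMINARIES

We write $\log$ for the binary logarithm, $[k]$ for $\{1,\dots,k\}$, and $\mathcal U_k$ for the uniform distribution on $[k]$. We rely on two known results.

**Theorem 3.1** (Chernoff bound). *If $X$ is a sum of independent $[0,1]$-valued random variables, $m\ge\mathbb E[X]$, and $\eta\in(0,1]$, then $\Pr[|X-\mathbb E[X]|\ge\eta m]\le2e^{-\eta^2m/3}$.*

**Theorem 3.2** ([12, 13]; see also [9]). *There is a constant $\epsilon_0>0$ such that estimating $d_{\rm TV}(\mathcal P,\mathcal U_k)$ within $\pm\epsilon_0$ with probability $3/5$, for an unknown distribution $\mathcal P$ on $[k]$, takes $\Omega(k/\log k)$ independent samples. The same holds for $\mathrm{Ent}(\mathcal P)$.*

## 4 GENERATING A PR-SAMPLE

Lemmas 4.1 and 4.2 give the algorithm of Theorem 1.1. Lemma 4.10 gives the lower bounds of Theorems 1.1 and 1.2.

### 4.1 Upper Bound

The generator picks a uniformly random square $v$ and outputs its label $x$, so $x\sim\mathcal D$. It remains to estimate $a(x)$. Narrow boards are easy.

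**Lemma 4.1.** *There is an $(\epsilon,\delta)$-generator that makes $O(w\log n+w\epsilon^{-2}\log(1/\delta))$ queries.*

*Proof.* The columns of length $w$ that meet the region of $x$ form an interval. Two binary searches find it, reading one column per probe. The region fills at least a $1/w$ fraction of these columns, so $O(w\epsilon^{-2}\log(1/\delta))$ random squares from them give the required estimate. □

This proves the upper bound if $w<4n^{1/3}$. Otherwise, pad the board with squares carrying new, distinct labels until both sides are powers of two and the area is a power of eight. The area grows by a factor of at most 16. Hence choosing $v$ from the original board instead of the padded one increases any failure probability by a factor of at most 16.

We may therefore assume that $n=q^3$, where $q$, $w$, and $l$ are powers of two and $q\le w\le l$. We also assume that $n$ is large and $\delta\ge1/n$, since otherwise we can read the whole board. After rescaling $\delta$, it suffices to prove the following.

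**Lemma 4.2.** *Given a uniformly random square $v$ with label $x$, one can estimate $a(x)$ within a factor of $1+\epsilon$ using $O^*(q/(\epsilon^3\delta))$ queries, with failure probability $O(\delta)$.*

**Tiles.** Cut the board into $q$ *tiles* of size $q\times q$. The *rim* of a tile consists of its $\rho=4q-4$ boundary squares, which we order along a path. Let $L(B)$ be the set of labels on the rim of a tile $B$, and let $T(y)$ be the set of tiles that meet the region of $y$. By connectivity, if $|T(y)|\ge2$, then $y\in L(B)$ for all $B\in T(y)$. In particular, for a label that appears on some rim, $y\in L(B)$ is equivalent to $B\in T(y)$.

**Lemma 4.3.** *Let $\Sigma$ be a set of tiles. Let $I_1,\dots,I_r$ be disjoint connected sets of squares, each contained in a tile of $\Sigma$. For each $i$, let $V_i$ be a set of labels that occur in $I_i$ and in no other $I_{i'}$ of the same tile. For $d\ge1$, there are at most $18d(r+|\Sigma|)$ pairs $(i,B)\in[r]\times\Sigma$ such that some $y\in V_i$ has $B\in T(y)$ and $|T(y)\cap\Sigma|\le d$.*

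*Proof.* At most $r$ pairs have $I_i\subseteq B$. Let $P$ be the number of other pairs, and fix a witness $y$ for each of them. If $P>0$, then $d\ge2$. Independently color each tile of $\Sigma$ red with probability $1/(2d)$, blue with probability $1/(2d)$, and otherwise not at all. A pair $(i,B)$ *survives* if the tile of $I_i$ is red, $B$ is blue, and its witness meets no other colored tile. This has probability at least $(2d)^{-2}(1-1/d)^{d-2}\ge1/(4ed^2)$.

Consider the simple graph whose vertices are the blue tiles and the sets $I_i$ in red tiles, and whose edges are the surviving pairs. Its vertices are disjoint connected sets of squares. The witness of an edge meets both endpoints and no other vertex. Different edges thus have different witnesses, whose regions are disjoint and connected. So the graph is a minor of the grid and is planar. It has at most three times as many edges as vertices. Taking expectations,
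$$\frac{P}{4ed^2}\le\frac{3(r+|\Sigma|)}{2d}.$$
Hence $P+r\le18d(r+|\Sigma|)$. □

**Cells.** A *cell* of a tile is a pair $(I,V)$, where $I$ is an interval of the rim and $V$ is a set of labels that occur in $I$. One label may occur all over the rim, so arbitrary cells need not satisfy the hypothesis of Lemma 4.3. The next lemma provides cells that do.

**Lemma 4.4.** *The labels on the rim of a tile $B$ determine a rooted tree of cells with the following properties.*

1. *The root has label set $L(B)$. The label sets of the children of a cell partition its label set. Each leaf has one label.*
2. *The depth is $O(\log n)$, and each cell has $O^*(1)$ children.*
3. *Each cell has a type from a fixed set of size $O^*(1)$. If $(I,V)$ and $(I',V')$ are distinct cells of the same type, then $I\cap I'=\emptyset$ and no label of $V$ occurs in $I'$.*

*Proof.* Let $F=2^{\lceil\sqrt{\log n\log\log n}\rceil}$. The root uses the whole rim, and its type is the empty sequence. To split a cell $(I,V)$ with $|I|>1$, cut $I$ into intervals $I_1,\dots,I_F$ of length at most $\lceil|I|/F\rceil$. For $y\in V$, let $P_y=\{f:y\text{ occurs in }I_f\}$.

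A set $Z\subseteq[F]$ *isolates* $y$ if $|Z\cap P_y|=1$. Choose $s$ uniformly from $[1+\log F]$, and put each element of $[F]$ in $Z$ independently with probability $2^{-s}$. If $2^{s-1}\le|P_y|<2^s$, then $Z$ isolates $y$ with probability at least $1/(2e)$. Since $|V|\le\rho$, for a suitable $t=O(\log^2n)$ there is a list $Z_1,\dots,Z_t$ in which every $y\in V$ is isolated by some set. Fix the lexicographically first such list.

For $y\in V$, let $i$ be the first index such that $Z_i$ isolates $y$, and write $Z_i\cap P_y=\{f\}$. Send $y$ to the child $(i,f)$. This child has interval $I_f$, and its type is the type of its parent followed by $i$. Children with no labels are omitted.

There are at most $tF$ children, and the depth is at most $h=\lceil\log\rho/\log F\rceil$. The number of types is at most $(t+1)^h=O^*(1)$. Two distinct cells of the same type descend from siblings $(i,f)$ and $(i,f')$ with distinct $f,f'\in Z_i$. Their intervals lie in $I_f$ and $I_{f'}$, respectively, and no label sent to $(i,f)$ occurs in $I_{f'}$. □

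**Searching for many labels at once.** Algorithm 1 receives a set $V$ of labels taken from one rim and a set $\Sigma$ of tiles. It tries to find, for each label, a tile of $\Sigma$ that the label meets. If $\Sigma$ is empty, it does nothing.

> **Algorithm 1:** Locating labels $V$ in tiles $\Sigma$ in $M$ rounds
>
> Set $U=V$ and repeat $M$ times:
>
> 1. Query a uniformly random square on the rims of the tiles in $\Sigma$. Let $y$ be its label and $B$ its tile. If $y\notin U$, end the round.
> 2. Query the preceding squares of the rim one by one, moving backward. If $y$ appears again, end the round.
> 3. *Scan* $B$: read its rim, report $B$ for every label in $U\cap L(B)$, and delete these labels from $U$.

We call the queries in Steps 2 and 3 *extra*. For $d=1,2,4,\dots,q$, say that $y$ has *class* $d$ if $d\le|T(y)\cap\Sigma|<2d$. Let $N_d(V)$ be the number of tiles of $\Sigma$ met by labels of $V$ of class $d$.

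**Lemma 4.5.** *The expected number $s$ of scans in Algorithm 1 is $O(\log n)\cdot\sum_dN_d(V)/d$. The expected number of extra queries is at most $2\rho s$. The expected number of labels of $V$ that meet $\Sigma$ but are never reported is at most $\rho|\Sigma|s/M$.*

*Proof.* At the start of a round, let $J$ be the number of pairs $(y,B)$ with $y\in U$ and $B\in T(y)\cap\Sigma$. For each pair, exactly one square triggers a scan, namely the first occurrence of $y$ on the rim of $B$. The round therefore has a scan with probability $J/(\rho|\Sigma|)$.

The backward walks from all occurrences of $y$ on this rim have total length at most $\rho$. So the expected cost of Step 2 is at most $\rho$ times the probability of a scan, and the same is true of Step 3. This proves the second claim. In every round, $J$ is at least the number of labels that meet $\Sigma$ and are never reported. Summing the probability of a scan over the $M$ rounds proves the third claim.

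For the first claim, let $U_d$ be the labels of class $d$ in $U$, and let $c_B=|U_d\cap L(B)|$. Given that a label of $U_d$ triggers a scan, the tile $B\in\Sigma$ is chosen with probability proportional to $c_B$. By the Cauchy–Schwarz inequality, the expected number of labels deleted from $U_d$ is
$$\frac{\sum_Bc_B^2}{\sum_Bc_B}\ge\frac{\sum_Bc_B}{N_d(V)}\ge\frac{d\,|U_d|}{N_d(V)}.$$
Thus the potential $\sum_{i=1}^{|U_d|}1/i$ drops by at least $d/N_d(V)$ in expectation. It starts at $O(\log n)$, never increases, and is nonnegative. Hence class $d$ triggers $O(\log n)\cdot N_d(V)/d$ scans in expectation. □

**Reaching a hub.** Let $\lambda$ be a sufficiently large integer multiple of $\log n$. Give each tile an independent uniform *rank* in $[0,1]$. For $0\le j\le\log q$, let $S_j$ be the set of tiles of rank at most $\lambda/2^j$. The sets are nested, and $S_0$ contains all tiles. For a label $y$ with $|T(y)|\ge2$, put $j(y)=\lfloor\log|T(y)|\rfloor$ and call the tiles of $T(y)\cap S_{j(y)}$ the *hubs* of $y$.

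Partition the board into *level-$j$ blocks* of $\min\{2^j,w/q\}\times\min\{2^j,l/q\}$ tiles. Such a block has $2^jm_j$ tiles, where
$$1\le m_j\le2^j.$$
Indeed, either one side of the block has $2^j$ tiles, or the block is the whole board and has $q\ge2^j$ tiles. For a block $Q$, let $Q^+$ be the set of tiles in $Q$ and in the at most eight blocks around it. Let $Q_j(v)$ be the level-$j$ block containing $v$, and note that $Q_{j-1}(v)^+\subseteq Q_j(v)^+$.

> **Algorithm 2:** Collecting labels for a square $v$ with label $x$
>
> Draw the ranks, and let $B_0$ be the tile of $v$. For $j=1,\dots,\log q$, perform stage $j$:
>
> 1. Read the rim of $B_{j-1}$ and build its tree of cells.
> 2. For each cell $(I,V)$ with $x\in V$, run Algorithm 1 on $V$ and $S_j\cap Q_j(v)^+$ for $M$ rounds. Abort a run if it needs more than $M$ extra queries.
> 3. If a tile is reported for $x$, let $B_j$ be the first such tile. Otherwise leave the loop.
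>
> **return** the union of $L(B_j)$ over all tiles $B_0,B_1,\dots$ obtained.

**Lemma 4.6.** *For a suitable $M=O^*(q/\delta)$, Algorithm 2 makes $O^*(q/\delta)$ queries. The probability, over $v$ and the coins, that $a(x)\le q^2$ and $|T(x)|\ge2$ but no $B_j$ is a hub of $x$ is at most $2\delta$.*

*Proof.* There are $O(\log n)$ stages with $O(\log n)$ runs each, which gives the query bound.

With probability at least $1-1/n$, the ranks satisfy the following for all $j\ge1$, all level-$j$ blocks $Q$, and all labels $y$.

- **(R1)** $|S_{j-1}\cap Q^+|\le36\lambda m_j$.
- **(R2)** If $y$ occurs in $Q$ and $|T(y)|\ge2^j$, then $T(y)\cap S_j\cap Q^+\ne\emptyset$.
- **(R3)** $|T(y)\cap S_{j-1}\cap Q^+|\le4|T(y)\cap S_j\cap Q^+|+\lambda$.

In (R1), the expectation is at most $18\lambda m_j$. In (R2), the region either stays in $Q^+$ or crosses $2^j$ rows or columns of tiles before leaving it, so it meets at least $2^j$ tiles of $Q^+$. In (R3), given $S_{j-1}$, each of its tiles belongs to $S_j$ independently with probability at least $1/2$. Each condition thus fails with probability $e^{-\Omega(\lambda)}$, and a union bound applies.

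Draw the coins for all stages in advance, independently of $v$. Fix ranks satisfying (R1)–(R3), a stage $j$, and the coins of the earlier stages. Then $B_{j-1}$, where defined, is a function of $v$ alone. Fix a level-$j$ block $Q$, and write
$$m=m_j,\qquad\Sigma'=S_{j-1}\cap Q^+,\qquad\Sigma=S_j\cap Q^+,\qquad\theta=2^jq^2.$$
The block has $m\theta$ squares. Let $X$ be the set of squares $v$ in $Q$ for which $B_{j-1}(v)$ is defined and whose label $x$ has $a(x)\le q^2$ and $|T(x)|\ge2^j$. For these squares, $B_{j-1}(v)\in\Sigma'$ and $x\in L(B_{j-1}(v))$. We bound the expected number of $v\in X$ for which stage $j$ finds no tile.

The *weight* of a cell $(I,V)$ of a tile $B$ is the number of $v\in X$ that have $B_{j-1}(v)=B$ and a label in $V$. Leaves have weight at most $q^2\le\theta$. For $v\in X$, let $c(v)$ be the highest cell of $B_{j-1}(v)$ that contains the label of $v$ and has weight at most $\theta$. The algorithm does not know $c(v)$, but it is one of the cells that the algorithm tries. Let $\mathcal C=\{c(v):v\in X\}$.

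Each cell of $\mathcal C$ is a root or a child of a cell of weight greater than $\theta$. The cells of any one depth, over all tiles, have total weight at most $m\theta$, so at most $m$ of them have weight greater than $\theta$. By (R1) and Lemma 4.4, $|\mathcal C|=O^*(m)$.

By (R3), a label of class $d$ with respect to $\Sigma$ meets at most $9\lambda d$ tiles of $\Sigma'$. Apply Lemma 4.3 to $\Sigma'$ and the cells of $\mathcal C$ of one type, and then sum over the types. This gives
$$\sum_{(I,V)\in\mathcal C}N_d(V)=O^*(dm).$$
Let $s(c)$ be the expected number of scans when Algorithm 1 runs on the cell $c$ and $\Sigma$ without being aborted. By Lemma 4.5, $\sum_{c\in\mathcal C}s(c)=O^*(m)$.

Stage $j$ fails for $v$ only if this run on $c(v)$ needs more than $M$ extra queries or does not report the label of $v$. For a cell $c$, the first event has probability at most $2\rho s(c)/M$ and concerns at most $\theta$ squares. For the second, every label occurring in $X$ meets $\Sigma$ by (R2) and accounts for at most $q^2$ squares. By Lemma 4.5, the expected number of failing squares is at most
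$$\sum_{c\in\mathcal C}\frac{\rho\,s(c)}{M}\left(2\theta+q^2|\Sigma|\right)=O^*\!\left(\frac qM\right)m\theta,$$
where we used $q^2|\Sigma|\le36\lambda mq^2\le36\lambda\theta$.

This is an $O^*(q/M)$ fraction of the block. Sum over the blocks and stages, and choose $M$ so that the total fraction is at most $\delta$. If none of the stages $1,\dots,j(x)$ fails, then $B_{j(x)}$ is a hub of $x$. □

**What a hub reveals.** Let $\eta=\epsilon/10$ and $\gamma=\eta\delta/(72\lambda\log q)$. For a set $U$ of labels and a label $y$, call a tile *$(U,y)$-dense* if at least $\gamma q^2$ of its squares have labels $z\in U$ with $a(z)\le a(y)$.

**Lemma 4.7.** *With probability at least $1-\delta$ over $v$ and the ranks, for every hub $H$ of $x$, the $(L(H),x)$-dense tiles contain at least $(1-\eta)a(x)$ squares with label $x$.*

*Proof.* Call a pair of tiles $(H,B)$ *linked* if $H$ is a hub of a label that meets $B$. Apply Lemma 4.3 with $\Sigma$ the set of all tiles and with the tiles themselves as the sets $I_i$. It shows that at most $72\cdot2^jq$ ordered pairs of tiles are met by a common label $y$ with $j(y)=j$. The first tile of such a pair is in $S_j$ with probability at most $\lambda/2^j$. So the expected number of linked pairs is at most $72\lambda q\log q$.

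A square of a tile $B$ with label $y$ is *lost through $H$* if $H$ is a hub of $y$ and $B$ is not $(L(H),y)$-dense. This requires $(H,B)$ to be linked. Among the squares of $B$ lost through $H$, take one whose label $y$ has the largest area. All these squares have labels in $L(H)$ of area at most $a(y)$. Since $B$ is not $(L(H),y)$-dense, there are fewer than $\gamma q^2$ of them.

The expected number of lost squares is therefore at most $72\gamma\lambda q^3\log q=\eta\delta n$. Hence the regions that lose more than an $\eta$ fraction of their squares have expected total area at most $\delta n$. □

**Measuring the region.** Let $U$ be the output of Algorithm 2. Its size is at most $u=\rho(1+\log q)$. Set $\tau=\gamma/(32u)$, and note that $\tau\le1/(4q)$. Algorithm 3 narrows the search to the dense tiles while discarding the labels of $U$ that are much larger than $x$.

> **Algorithm 3:** Estimating $a(x)$ from $v$ and $U$
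>
> Explore the region of $v$ by BFS until $q+1$ of its squares are found. If it has at most $q$ squares, **return** its area. Otherwise let $W$ be the set of all tiles and repeat $1+\log q$ times:
>
> 1. Query $O(\eta^{-2}\tau^{-1}\log n)$ random squares of $W$. Let $\hat f_y$ be the fraction with label $y$.
> 2. If $\hat f_x\ge\tau$, **return** $\hat f_x|W|q^2$.
> 3. Let $U'=\{y\in U:\hat f_y\le3\tau\}$.
> 4. Query $O(\gamma^{-1}\log n)$ random squares in each tile of $W\setminus\{B_0\}$. Delete the tile from $W$ if less than a $3\gamma/4$ fraction of them have labels in $U'$.
>
> If the loop finishes, **return** $n$.

**Lemma 4.8.** *Algorithm 3 makes $O^*(q/(\epsilon^3\delta))$ queries. Let $W_\star$ consist of $B_0$ and the $(U,x)$-dense tiles. If $a(x)>q^2$, or if $W_\star$ contains at least $(1-\eta)a(x)$ squares with label $x$, then the output is within a factor of $1+\epsilon$ of $a(x)$ with probability at least $1-1/n$.*

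*Proof.* The query bound follows from the values of the parameters. We may assume that $a(x)>q$. Let $f_y$ be the fraction of the squares of the current $W$ that have label $y$. By the Chernoff and union bounds, with probability at least $1-1/n$ the following hold in all rounds:

- $|\hat f_y-f_y|\le\eta\max\{f_y,\tau\}$ for all $y$.
- Step 4 keeps each tile in which $U'$ has density at least $\gamma$, and deletes each tile other than $B_0$ in which its density is below $\gamma/2$.

Suppose that Step 2 returns while $W$ contains at least $(1-\eta)a(x)$ squares with label $x$. Then $f_x\ge(1-\eta)\tau$, so $|\hat f_x-f_x|\le2\eta f_x$. The output lies between $(1-3\eta)a(x)$ and $(1+2\eta)a(x)$, which suffices. If $a(x)>q^2$, this happens in the first round, because $f_x>1/q$.

In the other case, we show that $W\supseteq W_\star$ throughout. Suppose that this holds in a round that does not return. Then $f_x\le\tau/(1-\eta)$, and so $a(x)\le\tau|W|q^2/(1-\eta)^2$. Every $z\in U$ with $a(z)\le a(x)$ thus has $f_z\le2\tau$ and belongs to $U'$. Hence all tiles of $W_\star$ are kept.

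It remains to show that Step 2 eventually returns. Each $y\in U'$ has $f_y\le4\tau$, so the number of tiles kept is at most
$$1+\frac{4\tau u|W|}{\gamma/2}=1+\frac{|W|}{4}.$$
As it is an integer, it is at most $|W|/2$ when $|W|\ge2$. If the last round is reached, then $W=\{B_0\}$ and $f_x\ge(1-\eta)/q\ge2\tau$, so Step 2 returns. □

*Proof of Lemma 4.2.* Run Algorithm 2 and then Algorithm 3. The hypothesis of Lemma 4.8 holds automatically if $a(x)>q^2$ or $|T(x)|=1$. Otherwise, outside an event of probability $3\delta$, Lemma 4.6 gives $U\supseteq L(H)$ for a hub $H$ of $x$, and Lemma 4.7 then gives the hypothesis. The total failure probability is at most $3\delta+1/n\le4\delta$. □

### 4.2 Lower Bound

We store a string of independent samples on the board so that a query reveals at most one of them. Let $C$ be a sufficiently large even constant. For $z\in[k]^N$, let $\hat{\mathcal P}_z$ be the empirical distribution of its entries. An *encoding over $[k]$* assigns a valid labeling of the board to every $z\in[k]^N$, for some $N\ge Ck$, subject to two conditions.

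- The label of each square depends on at most one entry of $z$.
- The distribution of labels is $\alpha\hat{\mathcal P}_z+\beta\nu+(1-\alpha-\beta)\nu'$. Here $\alpha\ge1/40$, $\beta\le4/C$, the distribution $\nu$ is supported on $[k]$, the distribution $\nu'$ is supported outside $[k]$, and none of these depends on $z$.

**Lemma 4.9.** *If a board has an encoding over $[k]$, then Distance to a Known Distribution and Entropy need $\Omega(k/\log k)$ queries for $\epsilon=\epsilon_0/100$. So does every $(\epsilon_0/400,\epsilon_0/400)$-generator.*

*Proof.* Given samples from $\mathcal P$, draw the entries of $z$ from $\mathcal P$ as they are needed. Each query to the board uses at most one sample.

Define $\mathcal D_\star$ by replacing $\hat{\mathcal P}_z$ with $\mathcal U_k$ in the mixture. Then $d_{\rm TV}(\mathcal D,\mathcal D_\star)=\alpha\,d_{\rm TV}(\hat{\mathcal P}_z,\mathcal U_k)$. By the standard bounds on the entropy of a mixture, $\mathrm{Ent}(\mathcal D)$ equals $\alpha\,\mathrm{Ent}(\hat{\mathcal P}_z)$ plus a known constant, up to an error of at most the binary entropy of $\beta/(\alpha+\beta)\le160/C$. For large $C$, solving either problem on the board thus solves it for $\hat{\mathcal P}_z$ with error $\epsilon_0/2$.

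We now compare $\hat{\mathcal P}_z$ with $\mathcal P$. We have $\mathbb E[\chi^2(\hat{\mathcal P}_z\|\mathcal P)]\le k/N\le1/C$, so $\mathbb E[d_{\rm TV}(\hat{\mathcal P}_z,\mathcal P)]\le C^{-1/2}$. Also,
$$\mathrm{Ent}(\hat{\mathcal P}_z)=\frac1N\sum_{i=1}^N\ln\frac1{\mathcal P[z_i]}-\mathrm{KL}(\hat{\mathcal P}_z\|\mathcal P).$$
The first term has mean $\mathrm{Ent}(\mathcal P)$ and variance $O(\log^2k/N)=O(1/C)$. The divergence lies between $0$ and $\chi^2(\hat{\mathcal P}_z\|\mathcal P)$. So with probability $0.99$, passing to $\mathcal P$ adds an error of at most $\epsilon_0/2$ in both problems, and Theorem 3.2 applies.

Finally, by Section 2.1, a constant number of runs of the generator estimates the distance. □

**Lemma 4.10.** *Every board has an encoding over $[k]$ for $k=\lfloor\mu/(4C)\rfloor$, provided that $k\ge1$. Consequently, all three problems need $\Omega(\mu/\log\mu)$ queries.*

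*Proof.* Let $g=Ck\le\mu/4$. For $y\in[k]$ and $0\le t<g/2$, define a word $P(y,t)$ of length $g$. It lists $1,\dots,k$ in order, each twice, except that $y$ appears $2+t$ times, and it is padded with at least one $0$ at the end. The word $P_0=P(y,0)$ does not depend on $y$.

A *straight patch* for $y$ is a $g\times g$ array whose consecutive cross-sections are $P(y,t)$ for
$$t=0,1,\dots,\tfrac g2-1,\ \tfrac g2-1,\dots,1,0.$$
The run of each label in $[k]$ has length at least two, and its ends move by at most one position per step. Label $0$ always holds the last position. Hence every label is connected within the patch and reaches both end cross-sections. Each label of $[k]$ receives $2g$ squares, and $y$ receives $\frac g2(\frac g2-1)\ge g^2/5$ additional ones.

A *bend* is a $g\times g$ array whose entry $(i,j)$ is the letter at position $\max\{i,j\}$ of $P_0$, or of its reversal throughout. It joins equal labels on two adjacent sides by L-shaped paths.

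Place $\lfloor w/g\rfloor$ rows of $\lfloor l/g\rfloor$ patches on the board, and traverse the rows in alternating directions. Use a bend wherever this route turns, and fill its first and last patches with cross-sections $P_0$. Each remaining patch is a straight patch for one entry of $z$. Rotate and reflect the patches so that consecutive ones agree along their common side. Give each leftover square its own label.

All regions are connected, and each square depends on at most one entry. Since $4g\le w\le l$ and $n\ge64g^3$, the number of entries is
$$N=\lfloor w/g\rfloor\left(\lfloor l/g\rfloor-2\right)\ge\frac n{8g^2}\ge Ck.$$
The additional squares contribute $\alpha\hat{\mathcal P}_z$ with $\alpha\ge Ng^2/(5n)\ge1/40$. The remaining count of each label does not depend on $z$. The labels in $[k]$ have at most $4kg$ such squares per patch, so $\beta\le4/C$. □

## 5 DIAGONAL ADJACENCY

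In this section, which establishes Theorem 1.3, squares sharing a corner are adjacent. Regions can now cross, so the proof of Lemma 4.3 no longer applies.

### 5.1 Upper Bound

We use the method of [10]. Explore the region of $v$ until it is exhausted or $\sqrt n$ of its squares are found. In the latter case $\mathcal D[x]\ge n^{-1/2}$, and $O(\sqrt n\,\epsilon^{-2}\log(1/\delta))$ random squares estimate it. This is an $(\epsilon,\delta)$-generator, and Section 2 handles the other two problems.

### 5.2 Lower Bound

**Lemma 5.1.** *With diagonal adjacency, the $\sqrt n\times\sqrt n$ board has an encoding over $[k]$ with $k=\Omega(\sqrt n)$. Consequently, all three problems need $\Omega(\sqrt n/\log n)$ queries.*

*Proof.* Let $k=\lfloor(\sqrt n-1)/(2C)\rfloor$ and $N=Ck$. For $i\in[k]$ and $j\in[N]$, give the square $(i+j,\ i-j+N)$ the label $i$. For $i,j\in[N]$, give the square $(i+j+1,\ i-j+N)$ the label $z_j$. Give every other square its own label. All coordinates lie in $[2N+1]$, and the two families occupy squares of opposite colors.

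For fixed $i$, the squares of the first family form a diagonal path. For fixed $j$, so do those of the second family. The path of the entry $z_j$ is adjacent to the path of the label $i=z_j$ at the index pair $(i,j)$. Hence all regions are connected. We have $\alpha=N^2/n\ge1/40$ for large $n$, and $\beta=kN/n\le1/C$. The proof of Lemma 4.9 does not depend on the notion of adjacency, so it gives the lower bounds. □
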